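# Near-minimax testing for Hölder continuous covariate effects under arbitrary bounded mechanistic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study goodness-of-fit testing in the nonlinear inverse problem $Y_i=g(\theta(X_i))+\xi_i$, where $g$ is a known mechanistic model, the noise is standard Gaussian, and the covariates have a regular density on $[0,1]^d$. The null hypothesis is any set of constant mappings $\theta$. For Hölder alternatives of order $\alpha\le1$, we characterise the minimax $L^q$ separation rate for every bounded measurable $g$, up to logarithmic factors in the sample size and an arbitrarily small change of the radii. No rank, smoothness or stability condition on $g$ is needed. The rate is a modulus of continuity with respect to one Besov–Morrey norm, and one multiscale test attains it for all models. The lower bound uses random reparametrisations of the covariate space. The characterisation extends to random effects of known law with a loss of $N^{o(1)}$, and it fails for every $\alpha>1$ when $d=1$. For $\alpha>d/4$, the same tools give explicit $L^2$ rates, up to logarithms, for several degenerate models. In the one-compartment oral absorption model with at least three sampling times, if absorption and elimination rates may cross, then the rate for testing the absence of covariate effects is $N^{-\alpha/(4\alpha+\min\{d,1+d/2\})}$.

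## 1 Introduction

Consider $N$ individuals with random covariates $X_i$. An unknown mapping $\theta$ assigns a parameter vector to each covariate value, and a known mechanistic model $g$ turns this vector into a response. One observes the covariates and
$$Y_i=g(\theta(X_i))+\xi_i,\qquad i\in\{1,\dots,N\}.$$
In pharmacokinetics, $g(p)$ lists the logarithmic drug concentrations that a differential equation with parameter $p$ predicts at the sampling times [9, 18]. A basic question is whether the covariates matter at all. We ask how far $\theta$ must be from a null hypothesis of constant mappings before this can be detected, and how the answer depends on $g$.

If $g$ has a smooth inverse, then the problem behaves like direct regression. If the Jacobian of $g$ degenerates, then the standard theory no longer applies. The set of signals $g\circ\theta$ is in general neither convex nor symmetric, so the usual priors with independent random signs are not supported on it. Adding random perturbations to $\theta$ may not help either, because $g$ may be small only along thin curved valleys.

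One symmetry survives for every $g$, namely $g\circ(\theta\circ\Phi)=(g\circ\theta)\circ\Phi$. We show that this symmetry suffices to determine the separation rate.

### 1.1 Literature review

Kretschmann and Lie [15] prove distinguishability in nonlinear inverse problems with random observations, using plug-in tests. They assume a stability estimate with an exponent $\eta$, and their separation rate is an estimation rate raised to the power $\eta$. For forward maps $\theta\mapsto g\circ\theta$ that arise from linear ordinary differential equations (ODEs), they obtain $N^{-\alpha/(2\alpha+d)}$ under diagonalisability and full rank conditions. They allow general null hypotheses, prove no lower bounds, and leave the minimax separation rate open.

For direct observations, minimax testing over Sobolev and Besov balls is well understood [8, 10, 12, 17, 21]. The classical $L^2$ rate is $N^{-2\alpha/(4\alpha+d)}$. Linear inverse problems are treated in [3, 11], and [16] shows that tests built for the direct problem can be optimal for them. The lower bounds in these works rely on the freedom to change the signs of coefficients. In parametric models with singular information, the parity of the order of degeneracy is known to matter [20].

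Our test combines $\chi^2$-type statistics with scanning over locations and scales, as in [7, 17, 21]. The description of near-minimax rates by a modulus of continuity is familiar from estimation [6]. The norm that appears here is a version of the Besov–Morrey norms of [14].

The closest precedent for our lower bound is the detection of paths and clusters in graphs [1, 2]. There, the priors are the unpredictable random paths of [4, 23], which can be built from independent contributions at all dyadic scales. We use this idea to deform the whole covariate space, and we prove a bound that holds for an arbitrary signal. We are not aware of an earlier characterisation of separation rates for general nonlinear $g$.

### 1.2 Contributions

All results assume Gaussian noise of known covariance, a design density that satisfies Assumption 2.1, and a null hypothesis of constant mappings.

1. For $\alpha\le1$ and every bounded Borel map $g$, we bound the minimax separation radius from above and below by the same modulus of continuity (Theorem 4.2). One test is near-optimal for all $g$, all $\alpha\le1$ and all $L^q$ distances. It loses at most a factor of order $\log^{d+2}N$ in sample size.

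2. We extend the characterisation to mixed-effects models with a known law of the random effects, with a loss of $N^{o(1)}$ (Theorem 4.3). We also show that it cannot hold uniformly in $g$ for any $\alpha>1$ (Proposition 4.4).

3. We compute $L^2$ rates, up to logarithms, at a simple null where a smooth $g$ degenerates to order $L$. If the Jacobian has corank at most one and $\alpha>d/4$, then the rate is $N^{-1/(2L)}$ for even $L$ and $N^{-2\alpha/(4L\alpha+d)}$ for odd $L$ (Theorem 5.2). For general corank, the stability exponent $1/L$ does not determine the rate. We find the fastest and slowest possible rates for even $L$ and $d/8\le\alpha\le1$ (Theorem 5.3).

4. For the oral absorption model and $\alpha>d/4$, we find the rate for the composite hypothesis of no covariate effect, up to logarithms (Theorem 5.4). It changes form at $d=2$.

### 1.3 Structure

Section 2 states the testing problem and a pharmacokinetic example. Section 3 constructs the test. Section 4 contains the lower bound and the characterisation. Section 5 derives explicit rates, and Section 6 concludes. The longer proofs are in Appendix A.

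### 1.4 Notation

Let $\mathcal X=[0,1]^d$. The symbol $|\cdot|$ denotes a Euclidean or Hilbert space norm, or Lebesgue measure. A *dyadic number* is a number $2^{-j}$ with $j\in\mathbb N_0$. A *dyadic cube* is a set $Q=\ell(k+[0,1]^d)$ with $k\in\mathbb Z^d$ and dyadic side length $\ell=\ell(Q)$.

For $s>0$ and $k=\lceil s\rceil-1$, let $[u]_s$ be the maximum of the supremum norms of the partial derivatives of $u$ of orders $1,\dots,k$ and of the $(s-k)$-Hölder constants of those of order $k$. Put $\|u\|_{C^s}=\|u\|_\infty+[u]_s$.

We write $\lesssim$ for inequalities up to a constant, and $\asymp$ if both directions hold. The relation $\rho_N\simeq N^{-a}$ means that, for all large $N$,
$$(N\log^{d+1}N)^{-a}\lesssim\rho_N\lesssim(N/\log N)^{-a}.$$

## 2 Motivating example

### 2.1 Testing for covariate effects

Let $\mathcal P\subseteq\mathbb R^{d_p}$, and let $g:\mathcal P\to\mathbb R^m$ be a Borel map with $|g|\le U$. We observe independent pairs $(X_i,Y_i)$ with
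$$Y_i=g(\theta(X_i))+\xi_i,\tag{2.1}$$
where $\xi_i\sim\mathcal N(0,I_m)$ is independent of $X_i$. The following assumption is in force throughout.

**Assumption 2.1.** The covariates have a density $p_X$ on $\mathcal X$ such that $p_X\le A$ and $\|1/p_X\|_{C^s}\le A$, for some $s>d/4$.

Our test does not use $p_X$. Our lower bounds hold even if $p_X$ is known.

The set of candidate mappings is $S(M)=\{\theta:\mathcal X\to\mathcal P:[\theta]_\alpha\le M\}$. The null hypothesis is a nonempty set $H_0\subseteq\mathcal P$, whose elements we identify with constant mappings. For $q\in[1,\infty]$, put $d_q(\theta,H_0)=\inf_{c\in H_0}\|\theta-c\|_{L^q(\mathcal X)}$. The combined error of a test $\Psi$ at separation $\rho$ is
$$\gamma(\Psi,\rho)=\sup_{c\in H_0}P^N_c(\Psi=1)+\sup_{\theta\in S(M),\ d_q(\theta,H_0)\ge\rho}P^N_\theta(\Psi=0),$$
where $\sup\emptyset=0$. The *minimax separation radius* is
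$$\rho_N^*=\rho^*_N(M)=\inf\{\rho>0:\inf_\Psi\gamma(\Psi,\rho)\le1/2\}.$$

### 2.2 The oral absorption model

After an oral dose $D_0$, the amount $s_0$ of drug in the gut and its concentration $s_1$ in the blood satisfy
$$s_0'=-k_as_0,\qquad s_1'=k_as_0/V-k_es_1,\qquad s_0(0)=D_0,\quad s_1(0)=0.$$
Here $k_a$ is the absorption rate, $k_e$ the elimination rate and $V$ the volume of distribution. Use the parameters $p_1=\log(D_0k_a/V)$, $p_2=(k_a+k_e)/2$ and $p_3=(k_a-k_e)/2$. At sampling times $0<t_1<\dots<t_m$, the mechanistic model is
$$g_j(p)=\log s_1(t_j)=p_1+\log t_j-p_2t_j+\log\frac{\sinh(p_3t_j)}{p_3t_j}.\tag{2.2}$$

This map is even in $p_3$, which is the ambiguity known as flip-flop kinetics. At $k_a=k_e$ the Jacobian of $g$ is singular and the matrix of the ODE is a Jordan block. The model therefore lies outside the class treated in [15, Section 5].

## 3 Distinguishability for a multiscale test

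Fix a smooth probability density $\varphi$ that is supported in $[-1,1]^d$ and even in each coordinate. Let $\varphi_h=h^{-d}\varphi(\cdot/h)$ and $K_hF=\varphi_h*F$. For a bounded measurable function $F$ from $\mathbb R^d$ to a separable Hilbert space, define
$$\|F\|_*^2=\sup_{h,Q}\Big(\frac h{\ell(Q)}\Big)^{d/2}\int_Q|K_hF|^2.\tag{3.1}$$
The supremum runs over dyadic cubes $Q$ and dyadic numbers $h\le\ell(Q)$. Functions on $\mathcal X$ are extended by zero.

The norm compares the energy of $F$ on $Q$ at resolution $h$ with the square root of the number of degrees of freedom. We have $\|F\|_*\le\|F\|_\infty$. Covering a ball by dyadic cubes gives
$$\int_{B(y,r)}|K_hF|^2\lesssim(r/h)^{d/2}\|F\|_*^2\qquad\text{for }h\le r\lesssim1.\tag{3.2}$$
For an $\mathbb R^m$-valued function $f$, put
$$\Gamma(f)=\|(f,|f|^2)\|_*.$$
The second component accounts for the increase in variance that $f$ causes.

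**Lemma 3.1.** Let $f$ be bounded and measurable on $\mathcal X$, and let $u\in C^s(\mathcal X)$ with $s>d/4$. Then

1. $\|uf\|_*\lesssim\|u\|_{C^s}\|f\|_*$;
2. $\big|\int uf\big|\lesssim\|f\|_*\,\|u\|_{L^2}^{1-d/(4s)}\|u\|_{C^s}^{d/(4s)}$.

For the proof, see Appendix A.1.

We now estimate the norm (3.1) by a median of $U$-statistics. Let $(X_i,Z_i)_{i\le N}$ be i.i.d. with vector-valued $Z_i$. Form $n_b=\lceil8(m+4)\log N\rceil$ disjoint batches of size $n=\lfloor N/n_b\rfloor$. In each batch compute
$$U_{h,Q}=\frac1{n(n-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle\int_Q\varphi_h(x-X_i)\varphi_h(x-X_j)\,dx.$$
Let $T(Z)$ be the maximum of $(h/\ell(Q))^{d/2}$ times the median of $U_{h,Q}$ over the batches. The maximum runs over the pairs in (3.1) with $h^d\ge N^{-2}$ and $Q\subseteq[-1,2]^d$.

**Lemma 3.2.** Suppose that $E[|Z_1|^2\mid X_1]\le B^2$, and put $u(x)=p_X(x)E[Z_1\mid X_1=x]$. For large $N$, with probability at least $1-CN^{-m-2}$,
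$$\big|T(Z)-\|u\|_*^2\big|\le\tfrac12\|u\|_*^2+CB^2\frac{\log N}N.$$

*Proof of Lemma 3.2.* Fix $(h,Q)$ and let $D=(\ell(Q)/h)^d$. The random element $\Xi=Z_1\varphi_h(\cdot-X_1)$ of $L^2(Q)$ has mean $K_hu$. Hence $EU_{h,Q}=e:=\int_Q|K_hu|^2$.

Let $\Sigma=E[\Xi\otimes\Xi]$. For $w\in L^2(Q)$ we have $E\langle\Xi,w\rangle^2\le AB^2\|K_hw\|_{L^2}^2$, so $\|\Sigma\|\le AB^2$. Moreover, $\operatorname{tr}\Sigma\lesssim B^2D$. The variance formula for $U$-statistics yields
$$\operatorname{Var}U_{h,Q}\le\frac{4\|\Sigma\|e}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\lesssim\frac{B^2e}n+\frac{B^4D}{n^2}.$$
By Chebyshev's inequality, $|U_{h,Q}-e|\le e/2+CB^2\sqrt D/n$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies the same bound with probability at least $1-\exp(-n_b/8)$.

There are $O(N^2)$ pairs, and we take a union bound over them. Each omitted pair contributes at most $A^2B^2/N$ to the supremum in (3.1). ∎

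Let $\mathcal C\subseteq g(H_0)$ be an $N^{-1/2}$-net of $g(H_0)$ with $O(N^{m/2})$ elements. For $y\in\mathcal C$, put $Z_i^y=(Y_i-y,\ |Y_i-y|^2-m)$. The test is
$$\Psi_N=\mathbf 1\Big\{\min_{y\in\mathcal C}T(Z^y)>C_0\frac{\log N}N\Big\}.\tag{3.3}$$
It uses the mechanistic model only through the bound $U$ and the null predictions $g(H_0)$.

**Theorem 3.3 (Distinguishability).** There are $C_0$, $C$ and $N_0$, depending only on $d,m,U,A,s$, such that the following holds for $N\ge N_0$. The type 1 error of $\Psi_N$ is at most $1/N$. Its type 2 error is at most $1/N$ at every measurable $\theta$ such that
$$\Gamma(g\circ\theta-g(c))\ge C\sqrt{\log N/N}\qquad\text{for all }c\in H_0.$$

*Proof of Theorem 3.3.* Put $f=g\circ\theta-y$. The conditional mean of $Z^y_i$ is $(f,|f|^2)$, and its conditional second moment is bounded. For large $N$, the conclusion of Lemma 3.2 holds for all $y\in\mathcal C$ simultaneously with probability at least $1-1/N$. Here $u=p_X\cdot(f,|f|^2)$.

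Under the null hypothesis, some $y\in\mathcal C$ has $\|u\|_*\le\|u\|_\infty\lesssim N^{-1/2}$. The test therefore accepts if $C_0$ is large. Under the stated alternative, Lemma 3.1(1) with the multiplier $1/p_X$ gives $\|u\|_*\gtrsim\Gamma(f)$ for every $y\in\mathcal C$. The test therefore rejects if $C$ is large. ∎

## 4 Minimax separation for general mechanistic models

### 4.1 Random reparametrisation of the covariates

We show that a signal of small norm (3.1) becomes undetectable after a small random deformation of the covariate space. The law of the deformation does not depend on the signal.

Fix a smooth function $\chi$ that equals one on $[0,1]^d$ and has compact support in $(-1,2)^d$. For a dyadic cube $R$, let $\chi_R$ be the translated and rescaled copy that equals one on $R$. Let $\mathcal D_j$ be the set of dyadic subcubes of $\mathcal X$ of side $\ell_j=2^{-j}$. Let the vectors $U_R$ be i.i.d. with density $\varphi$, and let $x_0$ be the centre of $\mathcal X$. For $J\in\mathbb N$ and $\kappa\in(0,1/4]$, define
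$$\Phi(x)=x+\kappa(x-x_0)+\sigma\sum_{j=0}^J\ell_j\sum_{R\in\mathcal D_j}\chi_R(x)U_R.\tag{4.1}$$

Here $\sigma$ is the largest dyadic number below $c_d\kappa/(J+1)$. The constant $c_d$ is so small that the random sum always has Lipschitz constant at most $\kappa$ and supremum norm at most $\kappa/2$. Thus $\Phi$ is a diffeomorphism of $\mathbb R^d$, and
$$\operatorname{Lip}(\Phi-\mathrm{id})\le2\kappa,\qquad\Phi^{-1}(\mathcal X)\subseteq\mathcal X,\qquad\|D^k\Phi\|_\infty\le C_k\ell_J^{1-k}\quad(k\ge1).\tag{4.2}$$
The inclusion holds because the dilation moves every point outside $\mathcal X$ to distance more than $\kappa/2$ from $\mathcal X$. All three properties persist if some of the $U_R$ are replaced by zero.

Let $\nu$ be a probability measure on $\mathbb R^m$. Let $(\nu_x)_{x\in\mathbb R^d}$ be a Markov kernel such that $F(x)=d\nu_x/d\nu-1$ is bounded in $L^2(\nu)$. Let $X\sim p_X$. Denote the law of $(X,Y)$ by $P_\Phi$ if $Y\mid X\sim\nu_{\Phi(X)}$, and by $P_0$ if $Y\mid X\sim\nu$.

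**Theorem 4.1 (Indistinguishability).** Suppose that $\|F\|_*\le\varepsilon$ and that
$$\int_Q|F|^2\le\varepsilon^2\big(\ell(Q)/\ell_J\big)^{d/2}\quad\text{for all dyadic cubes with }\ell(Q)\ge\ell_J.\tag{4.3}$$
Then, with a constant $C$ that depends only on $d$, $A$ and $\kappa$,
$$\big\|E[P_\Phi^N]-P_0^N\big\|_{\mathrm{TV}}\le C\varepsilon\sqrt{N(J+1)^{d+1}}.$$

For the proof, see Appendix A.2.

In model (2.1) we have $\nu=\mathcal N(y_0,I_m)$ and $\nu_x=\mathcal N(y_0+f(x),I_m)$ with $|f|\le2U$. Then $F(x)$ is the linear function $y\mapsto\langle f(x),y-y_0\rangle$ plus a remainder of squared norm $e^{|f|^2}-1-|f|^2\lesssim|f|^4$. Consequently,
$$|F|\lesssim|f|,\qquad|K_hF|\lesssim|K_hf|+K_h|f|^2,\qquad\|F\|_*\lesssim\Gamma(f).\tag{4.4}$$

### 4.2 Characterisation of the separation radius

Define the modulus of continuity
$$\omega_M(\varepsilon)=\sup\big\{d_q(\theta,H_0):\ \theta\in S(M),\ \Gamma(g\circ\theta-g(c))\le\varepsilon\text{ for some }c\in H_0\big\}.$$

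**Theorem 4.2 (Minimax separation radius).** Let $\Lambda>1$. There are $c_1,C_1>0$ and $N_0$, depending only on $d,m,U,A,s,\Lambda$, with the following property. For every Borel map $g$ with $|g|\le U$, every nonempty $H_0\subseteq\mathcal P$, all $\alpha\in(0,1]$, $M>0$, $q\in[1,\infty]$ and all $N\ge N_0$,
$$\Lambda^{-d/q}\,\omega_{M/\Lambda}\bigg(\frac{c_1}{\sqrt{N\log^{d+1}N}}\bigg)\ \le\ \rho_N^*(M)\ \le\ \omega_M\bigg(C_1\sqrt{\frac{\log N}N}\bigg).\tag{4.5}$$
The upper bound is achieved by the test (3.3), and it holds for all $\alpha>0$.

*Proof of Theorem 4.2.* If $\theta\in S(M)$ and $d_q(\theta,H_0)$ exceeds the right-hand side of (4.5), then $\theta$ satisfies the condition of Theorem 3.3. This proves the upper bound.

For the lower bound, let $\varepsilon_N=c_1(N\log^{d+1}N)^{-1/2}$. Take any $\theta\in S(M/\Lambda)$ and $c\in H_0$ such that $f=g\circ\theta-g(c)$ satisfies $\Gamma(f)\le\varepsilon_N$.

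Let $\pi:\mathbb R^d\to\mathcal X$ be the folding map generated by the reflections in the faces of $\mathcal X$. It is 1-Lipschitz. If $G$ is a function on $\mathcal X$, then $G\circ\pi$ is almost everywhere the sum of the reflected copies of its zero extension. The reflections preserve $\varphi$ and the dyadic cubes, and at most $3^d$ copies contribute to any term of (3.1). Hence
$$\|G\circ\pi\|_*\le3^d\|G\|_*.\tag{4.6}$$

Choose $\kappa=\min\{1/4,(\Lambda-1)/2\}$ and $J=\lceil(8/d)\log_2N\rceil$. Put $\theta_\Phi=\theta\circ\pi\circ\Phi$ on $\mathcal X$. Since $\alpha\le1$, (4.2) gives $\theta_\Phi\in S(M)$. A change of variables on $\Phi^{-1}(\mathcal X)\subseteq\mathcal X$ gives
$$d_q(\theta_\Phi,H_0)\ge\Lambda^{-d/q}d_q(\theta,H_0).\tag{4.7}$$

Apply Theorem 4.1 with $\nu=\mathcal N(g(c),I_m)$ and $\nu_x=\mathcal N(g(\theta(\pi x)),I_m)$. By (4.4) and (4.6), $\|F\|_*\le\varepsilon:=C\varepsilon_N$. Condition (4.3) holds for large $N$, because $F$ is bounded, $\varepsilon\ge1/N$ and $\ell_J^{-d/2}\ge N^4$.

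If $c_1$ is small, then the mixture of the laws $P_{\theta_\Phi}^N$ is within total variation distance $1/4$ of $P_c^N$. Every test thus has combined error at least $3/4$ at separation $\Lambda^{-d/q}d_q(\theta,H_0)$. Taking the supremum over $\theta$ completes the proof. ∎

Theorem 4.2 compares (3.3) with every competitor, including those tailored to $g$, $\alpha$, $q$ and $p_X$. Suppose that some test has combined error at most $1/2$ at separation $\rho$ over $S(\Lambda M)$, using $N\ge N_0$ observations. Then $\omega_M(\varepsilon_N)\le\Lambda^{d/q}\rho$. Hence, with $N'=\lceil CN\log^{d+2}N\rceil$ observations, the test (3.3) has combined error at most $2/N'$ over $S(M)$ at every separation larger than $\Lambda^{d/q}\rho$.

### 4.3 Random effects

Population models usually contain unobserved individual effects. Consider
$$Y_i=g(\theta(X_i),\zeta_i)+\xi_i,\qquad|g|\le U,\tag{4.8}$$
where $g$ is Borel, and the $\zeta_i$ are i.i.d. with a known law and independent of the other variables. For a multi-index $\beta\in\mathbb N_0^m$, put $m_\beta(p)=E[g(p,\zeta_1)^\beta]/\sqrt{\beta!}$. Define $\omega^{\mathrm{mix}}_M$ in the same way as $\omega_M$, with $\Gamma(g\circ\theta-g(c))$ replaced by
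$$\Gamma^{\mathrm{mix}}(\theta,c)=\sup_\beta\|m_\beta\circ\theta-m_\beta(c)\|_*.$$

**Theorem 4.3 (Mixed-effects models).** Let $\alpha\le1$ and $\Lambda>1$. There are $C$ and $N_0$, depending only on $d,m,U,A,s,\Lambda$, such that in model (4.8), for $N\ge N_0$,
$$\Lambda^{-d/q}\,\omega^{\mathrm{mix}}_{M/\Lambda}\big(N^{-1/2-C/\log\log N}\big)\le\rho^*_N(M)\le\omega_M^{\mathrm{mix}}\big(N^{-1/2+C/\log\log N}\big).$$

The proof in Appendix A.3 uses Hermite expansions of Gaussian mixtures, as in [22].

### 4.4 Higher smoothness

The restriction $\alpha\le1$ in Theorem 4.2 cannot be removed.

**Proposition 4.4.** Let $\alpha>1$, $d=1$, $q=\infty$, $\mathcal P=[0,1]$ and $p_X=1$. There are $\varsigma>0$, smooth maps $g_N:\mathcal P\to\mathbb R^2$ with $|g_N|\le1$, and null hypotheses $H_{0,N}$, such that for every fixed $M$ and all large $N$,
$$\omega_1(N^{-1/2-\varsigma})\ge1/2\qquad\text{and}\qquad\rho_N^*(M)\le2N^{-1/16}.$$

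For the proof, see Appendix A.4. Theorem 4.1 nevertheless gives lower bounds for all $\alpha$ when the alternative varies on a single length scale.

**Lemma 4.5.** Let $\alpha,M,a,e>0$. There is $c_0=c_0(d,\alpha,M)>0$ with the following property. Suppose that for every small dyadic number $H$ there are $\theta_H:\mathbb R^d\to\mathcal P$ and $c_H\in H_0$ such that:

1. $\theta_H$ has oscillation at most $c_0H^\alpha$, and $\|D^k\theta_H\|_\infty\le c_0H^{\alpha-k}$ for $1\le k\le\lceil\alpha\rceil$;
2. $d_q(\theta_H|_{\mathcal X},H_0)\gtrsim H^a$;
3. the function $f=g\circ\theta_H-g(c_H)$ on $\mathbb R^d$ satisfies $\Gamma(f)\lesssim H^e$, and $\int_Q|f|^2\lesssim H^{2e}(\ell(Q)/H)^{d/2}$ for dyadic cubes with $\ell(Q)\ge H$.

Then $\rho_N^*(M)\gtrsim(N\log^{d+1}N)^{-a/(2e)}$ in model (2.1).

*Proof of Lemma 4.5.* Let $H=\ell_J$ be the largest dyadic number with $H^e\le c(N\log^{d+1}N)^{-1/2}$, and let $\kappa=1/4$. By (4.2) and the chain rule, $\theta_H\circ\Phi$ satisfies condition 1 with $Cc_0$ in place of $c_0$. Interpolation between the two highest orders gives $[\theta_H\circ\Phi]_\alpha\lesssim c_0$. Hence $\theta_H\circ\Phi\in S(M)$ if $c_0$ is small.

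As in (4.7), $d_q(\theta_H\circ\Phi,H_0)\gtrsim H^a$. By condition 3, (4.4) and Theorem 4.1, the mixture over $\Phi$ is within total variation distance $1/4$ of $P^N_{c_H}$ if $c$ is small. ∎

## 5 Explicit rates for degenerate models

In this section we consider model (2.1) with $q=2$ and fixed $M>0$. Constants may now depend on $g$, $\alpha$ and $M$.

### 5.1 Simple null hypotheses

**Assumption 5.1.** The set $\mathcal P$ is compact and convex with $0$ in its interior, and $H_0=\{0\}$. The map $g$ is smooth near $\mathcal P$ and vanishes in $\mathcal P$ exactly at $0$. For some $L\ge1$, we have $\min_{|p|=r}|g(p)|\asymp r^L$ as $r\to0$.

This assumption implies $\|\theta\|_{L^2}\lesssim\|g\circ\theta\|_{L^2}^{1/L}$. So a stability estimate of the type used in [15] holds at the null, with the optimal exponent $\eta=1/L$. Comparing $0$ with a single constant alternative $p$, for which the Kullback–Leibler divergence is $N|g(p)|^2/2$, gives
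$$\rho_N^*\gtrsim N^{-1/(2L)}.\tag{5.1}$$

We need one more elementary bound. Let $w$ be bounded and $2\pi$-periodic with mean zero. Integration by parts gives $|K_h[w(x_1/H)]|\lesssim\|w\|_\infty\min\{1,H/h\}^d$. Hence, on $\mathbb R^d$,
$$\|w(x_1/H)\|_*\lesssim\|w\|_\infty H^{d/4}.\tag{5.2}$$

**Theorem 5.2 (Corank at most one).** Suppose that Assumption 5.1 holds, that $\dim\ker Dg(0)\le1$, and that $\alpha>d/4$. Then $L$ is an integer, and
$$\rho_N^*\simeq\begin{cases}N^{-1/(2L)}&\text{if }L\text{ is even},\\ N^{-2\alpha/(4L\alpha+d)}&\text{if }L\text{ is odd}.\end{cases}$$

The case $L=1$ is the classical direct rate.

*Proof of Theorem 5.2.* Choose $d_p-1$ components $w$ of $g$ whose differentials at $0$ are linearly independent. Complete them to local coordinates $(t,w)$, and let $\mathsf c(t)$ be the curve $w=0$. Near $0$ we have $|g|\asymp|w|+|g(\mathsf c(t))|$. Thus $L$ is the order of vanishing of $g\circ\mathsf c$, that is,
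$$g(\mathsf c(t))=t^Lv+O(|t|^{L+1}),\qquad v\ne0.$$

By Taylor's formula in $w$, the function $t^L$ is locally a combination of the components of $g$ with smooth coefficients. Hence so is every monomial $p^\beta$ of degree $L$. Away from $0$ we can write $p^\beta=\langle p^\beta g/|g|^2,g\rangle$. A cutoff function then gives such a representation on all of $\mathcal P$.

Let $\theta\in S(M)$ with $\Gamma(g\circ\theta)\le\varepsilon$. If $L$ is even, then $|p|^L=\langle\Xi(p),g(p)\rangle$ with a smooth $\Xi$. Lemma 3.1(2) yields $\|\theta\|_{L^2}^L\le\int|\theta|^L\lesssim\varepsilon$. If $L$ is odd, then $|p|^{L+1}=\langle\Xi(p),g(p)\rangle$ with a smooth $\Xi$ such that $\Xi(0)=0$. The same lemma yields
$$\|\theta\|_{L^2}^{L+1}\lesssim\varepsilon\|\theta\|_{L^2}^{1-d/(4\alpha)}.$$
Both upper bounds now follow from Theorem 4.2.

For even $L$ the lower bound is (5.1). For odd $L$, take $\theta_H(x)=\mathsf c(\lambda\sin(x_1/H))$ with $\lambda=cH^\alpha$ and $c$ small. Then $f=g\circ\theta_H$ equals $\lambda^Lv\sin^L(x_1/H)+O(\lambda^{L+1})$. By (5.2) and $\alpha>d/4$,
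$$\Gamma(f)\lesssim\lambda^LH^{d/4}+\lambda^{L+1}\lesssim H^{L\alpha+d/4}.$$
The bound on $\int_Q|f|^2$ follows from $|f|\lesssim\lambda^L$. Apply Lemma 4.5 with $a=\alpha$ and $e=L\alpha+d/4$. ∎

In higher corank, one parameter can be hidden by fast oscillations of the others.

**Theorem 5.3 (Rates at a given stability exponent).** Let $\alpha\le1$ and $L\ge2$.

1. Under Assumption 5.1,
$$N^{-1/(2L)}\lesssim\rho_N^*\lesssim(N/\log N)^{-2\alpha/(4L\alpha+Ld/2)}.$$
2. Let $L$ and $b$ be integers with $1\le b\le L/2$, and let $\alpha\ge d/8$. Let $\mathcal P$ be the unit ball of $\mathbb R\times\mathbb C\cong\mathbb R^3$. The polynomial model
$$g(t,z)=\big(|z|^2-t^{2b},\ t^{L-b}z\big)$$
satisfies Assumption 5.1 with order $L$, and $\rho_N^*\simeq N^{-2\alpha/(4L\alpha+bd)}$.

For even $L$ and $d/8\le\alpha\le1$, both bounds in part 1 are thus attained up to logarithms. The upper bound is attained by $b=L/2$. The lower bound is attained by $g(t)=t^L$, as Lemma 3.1(2) with $u=1$ shows. The proof uses the commutator estimate of [5] and a spiral in the manner of Nash [19].

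*Proof of Theorem 5.3.* Let $\theta\in S(M)$ and $f=g\circ\theta$ with $\Gamma(f)\le\varepsilon$. For dyadic $h\le1/2$ and $x\in\mathcal X$, we have $K_h\mathbf 1_{\mathcal X}(x)\ge2^{-d}$. Write $\bar u=K_hu/K_h\mathbf 1_{\mathcal X}$ for the local mean of a function $u$ on $\mathcal X$. Then $\|\bar f\|_{L^2}\lesssim\varepsilon h^{-d/4}$.

*Part 1.* Expand $g$ around $\bar\theta(x)$. The linear term has local mean zero, so $|g(\bar\theta)-\bar f|\lesssim h^{2\alpha}$. Since $|\theta-\bar\theta|\lesssim h^\alpha$,
$$\|\theta\|_{L^2}\lesssim h^\alpha+(\varepsilon h^{-d/4}+h^{2\alpha})^{1/L}.$$
Choose $h^{2\alpha+d/4}\asymp\varepsilon$ and apply Theorem 4.2. The lower bound is (5.1).

*Part 2.* For $p=(t,z)$, put $\lambda=\max\{|t|^b,|z|\}\gtrsim|p|^b$. We claim that if $c$ is small, then every average of $g$ over points of $\mathcal P$ within distance $c\lambda$ of $p$ has norm $\gtrsim|p|^L$.

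Suppose first that $\big||z|^2-t^{2b}\big|\ge\lambda^2/2$. The first component of $g$ varies by $O(c\lambda^2)$ over these points. Its average therefore has modulus $\gtrsim\lambda^2\gtrsim|p|^L$. Otherwise $|z|\asymp|t|^b\asymp\lambda$ and $|t|\asymp|p|$. Then $t$ and $z$ have relative variation $O(c)$, and the average of the second component has modulus $\gtrsim|t|^L$. This proves the claim. Together with the curve $z=t^b$, it also verifies Assumption 5.1.

Given a small $r$, choose $h\asymp r^{b/\alpha}$ with a small constant. By the claim, $|\bar f(x)|\gtrsim|\theta(x)|^L$ whenever $|\theta(x)|\ge r$. Hence
$$\|\theta\|_{L^2}\lesssim r+(\varepsilon r^{-bd/(4\alpha)})^{1/L}.$$
The choice $r=\varepsilon^{4\alpha/(4L\alpha+bd)}$ gives the upper bound.

For the lower bound, take $\theta_H(x)=(t,t^be^{ix_1/H})$ with $t^b=cH^\alpha$. Then $f=(0,t^Le^{ix_1/H})$. Since $L\alpha/b\ge2\alpha\ge d/4$, (5.2) gives $\Gamma(f)\lesssim t^LH^{d/4}+t^{2L}\lesssim t^LH^{d/4}$. Apply Lemma 4.5 with $a=\alpha/b$ and $e=L\alpha/b+d/4$. ∎

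### 5.2 The oral absorption model

**Theorem 5.4 (Testing the absence of covariate effects).** Let $g$ be given by (2.2) with $m\ge3$. Let $\mathcal P$ be a compact box whose interior meets $\{p_3=0\}$. Let $H_0=\mathcal P$ and $\alpha>d/4$. Then
$$\rho_N^*\simeq N^{-\alpha/(4\alpha+\mu)},\qquad\mu=\min\{d,\ 1+d/2\}.$$

For the proof, see Appendix A.5.

The least favourable alternatives in the proof have $k_a>k_e$ in one part of the population and $k_a<k_e$ in the other. The two parts are separated by a thin interface, and the data differ from the null only inside it. For $d\le2$ the test finds the interface at the smallest cubes $Q$ in (3.1). For $d\ge3$ it must pool evidence over the whole covariate space.

If $H_0$ is instead one known interior point with $k_a=k_e$, then Theorem 5.2 applies with $L=2$ and gives $\rho_N^*\simeq N^{-1/4}$. In this model, a finite-dimensional nuisance parameter therefore changes the exponent of the separation rate.

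## 6 Conclusion and outlook

For constant null hypotheses and $\alpha\le1$, Theorem 4.2 reduces minimax testing under any bounded mechanistic model to a deterministic stability problem. Stability must be measured in the norm (3.1). Theorem 5.3 shows that the $L^2$ stability exponent at the null does not contain enough information.

Three questions remain open. We have not determined the logarithmic factors. For $\alpha>1$ we have rates for the models of Theorems 5.2 and 5.4, but no general formula, and Proposition 4.4 shows that such a formula must differ from (4.5). Finally, our lower bound uses the invariance of the null hypothesis under reparametrisation, so it does not cover the nonconstant parametric nulls of [9, 15].

## Appendix A Deferred proofs

### A.1 Proof of Lemma 3.1

Extend $u$ to $\mathbb R^d$ by higher-order reflections and a cutoff. This extension is bounded in both $L^2$ and $C^s$. Fix an integer $n>s+1$ and put $S_h=I-(I-K_h)^n$. Then $S_h=K_h\sum_{a<n}(I-K_h)^a$, and
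$$S_{h/2}-S_h=(K_{h/2}-K_h)T_h,\qquad T_h=\sum_{a+b=n-1}(I-K_h)^a(I-K_{h/2})^b.$$
The operator $T_h$ is convolution with a measure of bounded total variation that is supported within distance $O(h)$ of the origin. It annihilates polynomials of degree at most $s$.

Let $\psi\in C^s\cap L^2$, and let $h_0$ be dyadic. Since $S_h\psi\to\psi$ and $T_h\psi\to0$ uniformly as $h\to0$, telescoping gives
$$\int f\psi=\sum_{h\le h_0\text{ dyadic}}\int(K_hf)\,\psi_h.\tag{A.1}$$
Here $\psi_h=(T_{2h}-T_h)\psi$ for $h<h_0$, and $\psi_{h_0}=\sum_{a<n}(I-K_{h_0})^a\psi-T_{h_0}\psi$. Each $\psi_h$ is supported within distance $O(h)$ of the support of $\psi$. By Young's inequality and Taylor's formula,
$$\|\psi_h\|_{L^2}\lesssim\|\psi\|_{L^2},\qquad\|\psi_h\|_\infty\lesssim(h/h_0)^s\|\psi(h_0\,\cdot)\|_{C^s}.$$

For the first statement, take $\psi=u\,\varphi_{h_0}(x-\cdot)$. Then
$$|K_{h_0}(uf)(x)|\lesssim\|u\|_{C^s}\sum_{h\le h_0}(h/h_0)^s\,h_0^{-d}\int_{B(x,Ch_0)}|K_hf|.$$
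Take the $L^2(Q)$ norm, where $\ell(Q)\ge h_0$. By (3.2), the term with index $h$ has norm $\lesssim(h/h_0)^s(\ell(Q)/h)^{d/4}\|f\|_*$. As $s>d/4$, the sum is $\lesssim(\ell(Q)/h_0)^{d/4}\|f\|_*$.

For the second statement, take $\psi=u$ and $h_0=1$. The function $K_hf$ is supported in $[-1,2]^d$ and has $L^2$ norm $\lesssim h^{-d/4}\|f\|_*$. Hence
$$\Big|\int uf\Big|\lesssim\|f\|_*\sum_hh^{-d/4}\min\{\|u\|_{L^2},\ h^s\|u\|_{C^s}\}.$$
Summing the two geometric series gives the claim. ∎

### A.2 Proof of Theorem 4.1

Let $\Phi'$ be an independent copy of $\Phi$, built from vectors $U'_R$. The $\chi^2$ divergence of $E[P^N_\Phi]$ from $P_0^N$ satisfies
$$1+\chi^2=E\,(1+Z/N)^N\le Ee^Z,\qquad Z=N\int_{\mathcal X}\langle F\circ\Phi,F\circ\Phi'\rangle\,p_X.\tag{A.2}$$
We reveal the scales from coarse to fine. A first martingale bounds $Ee^Z$ in terms of the overlap of two energy distributions. A second martingale controls this overlap.

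For $0\le j\le J+1$, let $\mathcal F_j$ be generated by all $U_R$ and $U_R'$ of levels less than $j$. Let $\Phi_j$ be the map (4.1) with only these levels retained. We use two facts.

*Smoothing.* Let $x\in R\in\mathcal D_i$, and let $\Phi^R$ be $\Phi$ with $U_R$ replaced by zero. Then $\Phi(x)=\Phi^R(x)+\sigma\ell_iU_R$. So for every bounded measurable $G$,
$$E[G(\Phi(x))\mid\mathcal F_i]=E[(K_{\sigma\ell_i}G)(\Phi^R(x))\mid\mathcal F_i].\tag{A.3}$$
The same identity holds for $\Phi_j$ in place of $\Phi$ if $j>i$.

*Local dependence.* For $R\in\mathcal D_i$, let $w_R$ be a bounded variable that depends only on $\mathcal F_i$ and on the vectors of level $i$ whose cubes touch $R$. Cubes whose indices are congruent modulo 3 have disjoint sets of neighbours. Hölder's inequality over the $3^d$ congruence classes, as in [13], gives
$$E\big[e^{\sum_Rw_R}\mid\mathcal F_i\big]\le\prod_RE\big[e^{3^dw_R}\mid\mathcal F_i\big]^{3^{-d}}.\tag{A.4}$$

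**Step 1: local energies.** Put $\tau=N\varepsilon^2\sigma^{-d/2}$. Let $G_j=K_{\sigma\ell_j}F$ for $j\le J$, and $G_{J+1}=F$. By (3.2) for $j<J$ and by (4.3) for $j=J$,
$$N\int_{B(y,r)}|G_{j+1}|^2\lesssim\tau\,(r/\ell_j)^{d/2}\qquad\text{for }\ell_j\le r\lesssim1.\tag{A.5}$$
For a large constant $C_1$, define
$$a_j(y)=N\int_{B(y,C_1\ell_j)}|G_{j+1}|^2,\qquad0\le j\le J.$$
By (A.5), $a_j\lesssim\tau$. For $\ell_j\le h\le1$, Fubini's theorem gives $K_ha_j(y)\lesssim(\ell_j/h)^dN\int_{B(y,Ch)}|G_{j+1}|^2$. Together with (A.5), these bounds yield
$$\|K_ha_j\|_\infty\lesssim\tau\,(\ell_j/h)^{d/2}\qquad\text{for all }0<h\le1.\tag{A.6}$$

Let $F_j(x)=E[F(\Phi(x))\mid\mathcal F_j]$, and define $F_j'$ from $\Phi'$ in the same way. We claim that
$$N\int_R|F_{j+1}|^2\lesssim a_j(\Phi_j(x))\qquad\text{for all }R\in\mathcal D_j\text{ and }x\in R.\tag{A.7}$$
For $j<J$, apply (A.3) and Jensen's inequality on each child $R'$ of $R$. The map $\Phi^{R'}$ is injective with Jacobian at least $2^{-d}$, and it sends $R$ into $B(\Phi_j(x),C_1\ell_j)$. A change of variables proves (A.7). For $j=J$ only the change of variables is needed. The same argument at level $0$ gives $N\int_{\mathcal X}|F_0|^2\lesssim\tau$.

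**Step 2: reduction to the overlap.** The maps $\Phi$ and $\Phi'$ are conditionally independent given $\mathcal F_j$. Hence
$$Z_j:=E[Z\mid\mathcal F_j]=N\int_{\mathcal X}\langle F_j,F_j'\rangle\,p_X,$$
and $|Z_0|\lesssim\tau$. Write $Z_{j+1}=\sum_{R\in\mathcal D_j}z_R$, where $z_R$ is the contribution of $R$. Apply the Cauchy–Schwarz inequality and (A.7), and then average over $x\in R$. This gives
$$z_R^2\lesssim v_R:=\ell_j^{-d}\int_Ra_j(\Phi_j(x))\,a_j(\Phi_j'(x))\,dx.$$

The variables $v_R$ and their sum $V_j=\sum_{R\in\mathcal D_j}v_R$ are $\mathcal F_j$-measurable. Hoeffding's lemma and (A.4) give
$$E\big[e^{2(Z_{j+1}-Z_j)}\mid\mathcal F_j\big]\le e^{C_2V_j}.$$
Thus $E\exp\big(2(Z-Z_0)-C_2\sum_jV_j\big)\le1$. By the Cauchy–Schwarz and Hölder inequalities,
$$Ee^Z\le e^{Z_0}\max_{0\le j\le J}\big(Ee^{tV_j}\big)^{1/2},\qquad t=C_2(J+1).\tag{A.8}$$

**Step 3: exponential moments of the overlap.** Fix $j$. For $i\le j$, put $A_i(x)=E[a_j(\Phi_j(x))\mid\mathcal F_i]$, and define $A_i'$ in the same way. Then
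$$W_i:=E[V_j\mid\mathcal F_i]=\ell_j^{-d}\int_{\mathcal X}A_iA_i'.$$
By (A.3) and (A.6) for $i<j$, and by $a_j\lesssim\tau$ for $i=j$,
$$0\le A_i,\,A_i'\lesssim\tau\Big(\frac{\ell_j}{\sigma\ell_i}\Big)^{d/2}.$$

For $i<j$, let $w_R$ be the contribution of $R\in\mathcal D_i$ to $W_{i+1}$. Then
$$0\le w_R\lesssim\Big(\frac{\ell_i}{\ell_j}\Big)^d\tau^2\Big(\frac{\ell_j}{\sigma\ell_{i+1}}\Big)^d\lesssim\tau^2\sigma^{-d}.$$
The scales cancel here because the exponent in (3.1) is exactly $d/2$. So $w_R\le b_*$ and $W_0\le b_*$, where $b_*=C\tau^2\sigma^{-d}$ does not depend on $i$ or $j$.

Use (A.4) and the inequality $e^x\le1+x+x^2$ for $x\in[0,1]$. Whenever $0\le3^d\lambda b_*\le1$, we obtain
$$E\big[e^{\lambda W_{i+1}}\mid\mathcal F_i\big]\le\exp\big(\lambda(1+3^d\lambda b_*)W_i\big).$$
Suppose that
$$4\cdot3^d\,t\,b_*\,(J+1)\le1.\tag{A.9}$$
Iterate the last bound from $i=j-1$ down to $i=0$, starting with $\lambda=t$. The multiplier stays below $2t$, because $(1+2\cdot3^dtb_*)^J\le e^{1/2}<2$. Therefore $Ee^{tV_j}\le e^{2tb_*}$.

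**Conclusion.** Let $u=N\varepsilon^2(J+1)^{d+1}$. Since $\sigma\asymp1/(J+1)$, we have $\tau\lesssim u$ and $tb_*(J+1)\lesssim u^2$. If $u$ is below a small constant, then (A.9) holds, and (A.2) and (A.8) give $\chi^2\le e^{Cu}-1\lesssim u$. The total variation distance is at most $\sqrt{\chi^2}/2$. For larger $u$ the assertion is trivial. ∎

### A.3 Proof of Theorem 4.3

Let $\mathsf h_\beta$ be the orthonormal Hermite polynomials for the standard Gaussian density $\phi$ on $\mathbb R^m$. The addition formula for these polynomials gives
$$E\,\mathsf h_\beta(z+\xi_1)=\frac{z^\beta}{\sqrt{\beta!}},\qquad E\,\mathsf h_\beta(z+\xi_1)^2=\sum_{\beta'\le\beta}\binom\beta{\beta'}\frac{z^{2\beta'}}{\beta'!}\le2^{|\beta|}e^{|z|^2}.\tag{A.10}$$
Since $|m_\beta|\le U^{|\beta|}/\sqrt{\beta!}$, there is $k=O(\log N/\log\log N)$ such that $\sum_{|\beta|>k}2^{|\beta|/2}\|m_\beta\|_\infty\le1/N$.

*Upper bound.* The functions $m_\beta$ take values in a fixed bounded interval. Choose a grid of mesh $N^{-1/2}$ in it. Apply Lemma 3.2, with $B^2\lesssim2^k$, to $Z_i=\mathsf h_\beta(Y_i)-y$ for all $|\beta|\le k$ and all grid points $y$. For large $N$ there are at most $N$ such statistics, so the conclusions hold simultaneously with probability at least $1-1/N$.

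Accept if there is $c\in H_0$ such that, for every $|\beta|\le k$, the statistic at the grid point nearest to $m_\beta(c)$ is at most $C2^k\log N/N$. As in Theorem 3.3, this test accepts under the null. It rejects if $\Gamma^{\mathrm{mix}}(\theta,c)\ge C'(2^k\log N/N)^{1/2}$ for all $c\in H_0$, since the indices $|\beta|>k$ contribute at most $2/N$ to $\Gamma^{\mathrm{mix}}$.

*Lower bound.* The density of $Y_i$ at parameter $p$ is $r_p=\phi\sum_\beta m_\beta(p)\mathsf h_\beta$. It satisfies $r_p(y)\ge\phi(y)e^{-U|y|-U^2/2}$. Bound $e^{U|y|}$ by the sum of $e^{\langle z,y\rangle}$ over $z\in\{\pm U\}^m$. Then (A.10) gives
$$\|\mathsf h_\beta\phi/r_c\|^2_{L^2(r_c)}\lesssim2^{|\beta|}.$$
Hence the function
$$F(x)=\frac{r_{\theta(x)}}{r_c}-1=\sum_\beta\big(m_\beta(\theta(x))-m_\beta(c)\big)\frac{\mathsf h_\beta\phi}{r_c}$$
is bounded in $L^2(r_c)$, and $\|F\|_*\le C^k\,\Gamma^{\mathrm{mix}}(\theta,c)+C/N$. Now repeat the proof of the lower bound in Theorem 4.2, with this estimate in place of (4.4). ∎

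### A.4 Proof of Proposition 4.4

Identify $\mathbb R^2$ with $\mathbb C$. Put $w=N^{-1/8}$, $\delta=w^{\min\{\alpha,2\}}$ and $a=\log N/\sqrt{Nw}$. Let $0\le\psi\le1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define
$$g_N(t)=a\,e^{it/\delta}\sum_k\psi\Big(\frac{t-k\sqrt w}w\Big),$$
where the sum runs over the centres $k\sqrt w\in[\sqrt w,1-\sqrt w]$. Let $H_{0,N}$ be the zero set of $g_N$ in $[0,1]$.

The mapping $\theta(x)=x$ belongs to $S(1)$ and has distance at least $1/2$ from $H_{0,N}$. Let $f=g_N\circ\theta$. For $h\le w$, integration by parts gives $|K_hf|\lesssim a\min\{1,\delta/h\}$. The support of $K_hf$ meets an interval of length $\ell\le1$ in a set of measure $\lesssim\sqrt{w\ell}$. For $h>w$, repeated integration by parts gives $|K_hf|\le C_na(\delta/w)^n$ for every $n$. Hence
$$\Gamma(f)^2\lesssim a^2\sqrt{\delta w}+a^4=\frac{\log^2N}N\sqrt{\delta/w}+a^4.$$
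Since $\alpha>1$, this proves the first assertion.

Now let $\theta\in S(M)$ with $d_\infty(\theta,H_{0,N})\ge2\sqrt w$. Every point of $[0,1]$ is within $2w$ of $H_{0,N}$. So the range of $\theta$ has length at least $2\sqrt w$ and contains a centre $\theta(x_1)$.

Partition $[0,1]$ into intervals of length about $cw$, where $c=c(M)$ is small. Let $I$ be an interval that contains $x_1$. On $I$ we have $|\theta-\theta(x_1)|\le w$. By Taylor's formula, we also have $|\theta-\vartheta|\le\delta$ on $I$, for an affine function $\vartheta$ with bounded coefficients in $(\delta/4)\mathbb Z$. Thus $\operatorname{Re}\big(g_N(\theta)e^{-i\vartheta/\delta}\big)\ge a/2$ on $I$.

For each of the polynomially many pairs $(I,\vartheta)$, sum $\operatorname{Re}\big(Y_je^{-i\vartheta(X_j)/\delta}\big)$ over $X_j\in I$ and divide by the square root of the number of terms. Given the design, these statistics are Gaussian with unit variance. Under the null they are centred. Under $\theta$, one of them has mean $\gtrsim a\sqrt{Nw}=\log N$, with probability tending to one uniformly in $\theta$. The test that rejects when their maximum exceeds $(\log N)^{3/4}$ therefore has combined error tending to zero. ∎

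### A.5 Proof of Theorem 5.4

**Step 1: reduction to a square.** Let $\Sigma(z)=\sum_{k\ge0}z^k/(2k+1)!$, so that the last term of (2.2) is $\log\Sigma(p_3^2t_j^2)$. A computation gives
$$\partial_t^2\log\Sigma(vt^2)=t^{-2}\big(1-\Sigma(vt^2)^{-2}\big).$$
The derivative of this expression in $v$ is positive for $v\ge0$ and $t>0$.

The second divided difference over $t_1,t_2,t_3$ is a positive multiple of an average of second derivatives. Applied to $g_j(p)-\log t_j$, it removes $p_1$ and $p_2$. It leaves $\psi(p_3^2)$, where $\psi$ is smooth and $\psi'>0$ on $[0,\infty)$.

It follows that $p_3^2-c_3^2$ is a combination of the components of $g(p)-g(c)$, with coefficients that are smooth in $(p,c)$. By (2.2) for $j=1,2$, so are $p_1-c_1$ and $p_2-c_2$.

Let $\theta\in S(M)$ and $c\in\mathcal P$ satisfy $\Gamma(g\circ\theta-g(c))\le\varepsilon$, where $\varepsilon$ is small. Put $u=\theta_3$, $\lambda=|c_3|$ and $r=\varepsilon^{2\alpha/(4\alpha+\mu)}$. By Lemma 3.1(1),
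$$\|\theta_1-c_1\|_*+\|\theta_2-c_2\|_*+\|u^2-\lambda^2\|_*\lesssim\varepsilon.\tag{A.11}$$
For $k=1,2$, Lemma 3.1(2) then gives $\|\theta_k-c_k\|_{L^2}\lesssim\varepsilon^{4\alpha/(4\alpha+d)}\le r$. The mean of $\theta$ lies in $\mathcal P=H_0$. For the upper bound, it therefore suffices to show that $u$ is within $O(r)$ of a constant in $L^2$.

**Step 2: a local estimate.** For a dyadic cube $R\subseteq\mathcal X$ of side $H$, let $\delta_R=\sup_R\big||u|-\lambda\big|$. We claim that there are a constant $C_2$ and a dyadic constant $c_2$ such that
$$\delta_R\ge C_2H^\alpha\quad\Longrightarrow\quad\int_R|K_{c_2H}(u^2-\lambda^2)|^2\gtrsim\delta_R^4H^d.\tag{A.12}$$

Put $s_R=\delta_R(\lambda+\delta_R)$. Then $\sup_R|u^2-\lambda^2|\ge s_R/2$, and $|u|\le\lambda+\delta_R$ on $R$. A Taylor polynomial $P$ of $u$ satisfies $|u-P|\lesssim H^\alpha$ on $R$. So $|u^2-P^2|\le s_R/16$ on $R$ if $C_2$ is large.

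By Markov's inequality for polynomials, there is a subcube of side $\gtrsim H$ on which $|P^2-\lambda^2|$ is at least half of its maximum over $R$. On this subcube, $u^2-\lambda^2$ has constant sign and modulus at least $s_R/8\ge\delta_R^2/8$. This proves (A.12).

**Step 3: the modulus of $u$.** Let $H$ be the largest dyadic number with $C_2H^\alpha\le r$. Sum (A.12) over the cubes of side $H$ with $\delta_R\ge r$, and use (A.11). Since $\varepsilon^2\asymp r^4H^\mu$ and $\mu\ge d/2$,
$$\big\||u|-\lambda\big\|_{L^4}^4\lesssim r^4+\varepsilon^2H^{-d/2}\lesssim r^4.\tag{A.13}$$
If $\lambda\le C_3r$, then $\|u\|_{L^2}\lesssim r$, as required. So assume that $\lambda>C_3r$ for a large constant $C_3$.

**Step 4: the sign of $u$.** Now let $H$ be the largest dyadic number with $C_2H^\alpha\le\lambda$. Then $H\asymp\lambda^{1/\alpha}$. Call a dyadic subcube of side $H$ *bad* if it contains a zero of $u$. A bad cube has $\delta_R\ge\lambda$.

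Let $d\le2$, so that $\mu=d$. Take $Q$ in (3.1) to be a bad cube. Then (A.11) and (A.12) give $\lambda^4H^d\lesssim\varepsilon^2=r^{4+d/\alpha}$. This is impossible if $C_3$ is large. So $u$ has constant sign, and (A.13) gives the required bound.

Let $d\ge3$, so that $\mu=1+d/2$. Take $Q=\mathcal X$ in (3.1). The number $n$ of bad cubes then satisfies $n\lambda^4H^d\lesssim\varepsilon^2H^{-d/2}$. Let $E$ be the union of the cubes on which $u>0$. The relative boundary of $E$ in $\mathcal X$ consists of faces of bad cubes. The $L^1$ Poincaré inequality for $\mathbf 1_E$ gives $\min\{|E|,1-|E|\}\lesssim nH^{d-1}$. Therefore
$$\min\big\{|\{u>0\}|,\ |\{u<0\}|\big\}\lesssim nH^{d-1}\lesssim\varepsilon^2\lambda^{-4}H^{-\mu}\lesssim(r/\lambda)^2.$$
With (A.13), this gives $\|u\mp\lambda\|_{L^2}\lesssim r$ for one choice of sign.

In all cases $\omega_M(\varepsilon)\lesssim\varepsilon^{2\alpha/(4\alpha+\mu)}$. Theorem 4.2 yields the upper bound.

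**Step 5: the lower bound.** We first construct a smooth profile $\vartheta$ that equals $\operatorname{sign}$ outside a compact interval and satisfies
$$\int s^k(\vartheta(s)^2-1)\,ds=0\qquad\text{for }0\le k<d.$$
Let $\vartheta_0$ be smooth and equal to $\operatorname{sign}$ outside $[-1,1]$, and put $n_k=\int s^k(\vartheta_0^2-1)\,ds$. Choose $\psi_0,\dots,\psi_{d-1}\in C_c^\infty(1,2)$ with $\int s^i\psi_k\,ds=\mathbf 1_{i=k}$ for $i<d$. Let
$$v(s)=-\sum_{k<d}n_kT^{-k-1}\psi_k(s/T).$$
For large $T$ we have $|v|\le1/2$, and $\vartheta=\vartheta_0\sqrt{1+v}$ has the required properties.

Let $(c_1,c_2,0)$ be an interior point of $\mathcal P$, and let $\lambda=c'H^\alpha$ with $c'$ small. Put
$$\theta_H(x)=\Big(c_1,\ c_2,\ \lambda\vartheta\Big(\frac{x_1-1/2}H\Big)\Big),\qquad c_H=(c_1,c_2,\lambda).$$
Conditions 1 and 2 of Lemma 4.5 hold with $a=\alpha$.

Let $w(x)=\vartheta((x_1-1/2)/H)^2-1$. Since $g$ is a smooth function of $p_3^2$, the signal $f=g\circ\theta_H-g(c_H)$ satisfies
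$$|f|\lesssim\lambda^2|w|,\qquad f=\lambda^2w\,v_0+O(\lambda^4)$$
for a constant vector $v_0$.

Put $\bar h=\max\{h,H\}$. The function $K_hw$ is supported in a slab of width $O(\bar h)$. By the vanishing moments, $|K_hw|\lesssim(H/\bar h)^{d+1}$. For a dyadic cube $Q$ of side $\ell\ge h$, it follows that
$$\Big(\frac h\ell\Big)^{d/2}\int_Q|K_hw|^2\lesssim\Big(\frac H{\bar h}\Big)^{2d+2}\Big(\frac h\ell\Big)^{d/2}\min\{\bar h,\ell\}\,\ell^{d-1}\le\Big(\frac H{\bar h}\Big)^{2d+2}\bar h^{\mu}\le H^\mu.$$
The middle inequality uses $\ell^d\le\bar h^\mu$ for $\ell\le\bar h$, and $\bar h^{1+d/2}\ell^{d/2-1}\le\bar h^\mu$ for $\bar h\le\ell\le1$.

Since $\lambda^2\lesssim H^{d/2}\le H^{\mu/2}$, we obtain
$$\Gamma(f)\lesssim\lambda^2H^{\mu/2}+\lambda^4\lesssim H^{2\alpha+\mu/2}.$$
Similarly, $\int_Q|f|^2\lesssim\lambda^4H\ell^{d-1}\lesssim H^{4\alpha+\mu}(\ell/H)^{d/2}$ for $\ell\ge H$. Lemma 4.5 with $e=2\alpha+\mu/2$ gives the lower bound. ∎
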